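\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\title{Sharp Thresholds for Stabilizing Risk Networks by Contract under Limited Liability and Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An owner who hires a manager to protect an unstable network wants to know whether any contract can keep the risk down forever. We study this question for the linear risk network of Chen, Zhu and Ba\c{s}ar. The network is strongly connected, each node's volatility is proportional to its risk, effort is hidden, and payments are nonnegative with finite expected present value. The manager has discount rate $r$, utility $p^\eta$ with $0<\eta\le1$, and a convex effort cost homogeneous of degree $m\ge2$. Let $\chi$ and $\Lambda$ be the Lyapunov exponent and the moment Lyapunov function of the unmanaged network, and let $r^*=\min\{\Lambda(m),m\chi/\eta\}$. If $r>r^*$, some incentive compatible contract drives the risk to zero almost surely. If $r<r^*$, every contract leaves a positive probability that the risk grows exactly as fast as it would without a manager. For $r\ne\Lambda(m)$ we also determine the least growth rate of every moment of the risk over all contracts. With linear loss, quadratic effort cost and a risk-neutral manager, the information rent grows linearly with the horizon when the Perron eigenvalue of the network exceeds $r$. Finally, two non-colluding managers with monotone costs can be made to stabilize the network at any rate in a Nash equilibrium.

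\medskip
\noindent\textbf{Keywords} Systemic Risk $\cdot$ Dynamic Contracts $\cdot$ Limited Liability $\cdot$ Stabilizability $\cdot$ Lyapunov Exponents
\end{abstract}

\section{Introduction}
Cyber risk feeds on itself. A compromised node endangers its neighbors, so an unattended network is often unstable. Its owner (the principal) usually delegates the defense to a manager (the agent), whose effort she cannot see. Chen, Zhu and Ba\c{s}ar \cite{CZB} model this relationship by a linear stochastic network and a dynamic contract. They establish \emph{rational controllability}: the principal can make the effort she wants optimal for the agent. In their linear quadratic (LQ) case, hidden effort costs her nothing. Their simulations suggest that a contract can hold the risk at a low level.

These results concern a fixed horizon, and the contracts that achieve them allow a negative final payment. A real manager has limited liability, and a real network must stay safe indefinitely. We therefore ask the basic control question for this model: \emph{which networks can be stabilized by a contract?}

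The difficulty is that the principal can take from the agent only the pay she has promised him. A run of bad shocks raises the risk and, because it looks like shirking, also lowers this stake. A larger risk requires a larger stake. The principal cannot simply top the stake up whenever it runs low, because the agent would then profit from letting the risk grow. Stabilization thus becomes a race between the interest earned on the stake and the growth of the risk. The principal can influence the race by moving promises from one path to another, so an impossibility proof has to cover all history-dependent contracts.

We determine the outcome of this race. Throughout, the network is strongly connected, volatility is proportional to risk, and payments are nonnegative with finite expected present value. The discount rate is $r$, the agent's utility is $p^\eta$, and his effort cost is convex and homogeneous of degree $m\ge2$. Put $s=m/\eta$. In the unmanaged network, let $\chi$ be the almost sure growth rate of the risk and $\Lambda(q)$ the growth rate of its $q$th moment. Our contributions are the following.
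\begin{itemize}
\item[1)] If $\Lambda(m)>r$, the infimum over all contracts of the growth rate of the $q$th moment is
\[
g(q)=\min_{\mu\ge0}\Big\{(1+\mu)\Lambda\Big(\frac{q+s\mu}{1+\mu}\Big)-\mu r\Big\}.
\]
If $\Lambda(m)<r$, every decay rate can be achieved (Theorem~\ref{thm:rate}).
\item[2)] Almost sure stabilization is possible for $r>\min\{\Lambda(m),s\chi\}$. It is impossible below this threshold, however large the budget (Theorem~\ref{thm:as}).
\item[3)] In the LQ case, the zero information rent of \cite{CZB} does not survive limited liability. The rent stays bounded if the Perron eigenvalue of the network is below $r$, and grows linearly with the horizon if it is above $r$ (Theorem~\ref{thm:rent}).
\item[4)] Two non-colluding managers with monotone costs remove the obstruction for every $r>0$ (Theorem~\ref{thm:two}).
\end{itemize}
We do not treat the cases of equality in these thresholds.

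\subsection{Related Work}
The martingale approach to continuous-time contracts comes from \cite{HM,San}; see also \cite{CPT}. Under limited liability, optimal contracts may end effort after poor performance \cite{DS,San}. Bovo, De Angelis and Villeneuve \cite{BDV} recently proved this for a finite horizon. Closest to our setting are the models in which the agent's stake scales with the size of the system. He \cite{He} studies a firm whose size is a controlled geometric Brownian motion. Biais, Mariotti, Rochet and Villeneuve \cite{BMRV} compute the long-run growth rate of a firm under the optimal contract. These papers describe an optimal contract for one-dimensional output, where the principal can end the relationship at a finite loss. We characterize what \emph{any} contract can achieve on a network that keeps growing when it is abandoned.

In control, Matt, Bolognani and D\"orfler \cite{MBD} give a stability condition for bilinear incentives and a myopic follower whose action is observed. They list forward-looking followers as future work. Jeong, Su, Sastry and Aswani \cite{JSSA} study hidden action in linear systems, with an agent who chooses between two controllers that are both stabilizing. In form, our results resemble the uncertainty threshold principle \cite{AKG}, the data-rate theorem \cite{NE}, and the moment-dependent conditions of \cite{SM}. Here the bottleneck is incentive compatibility. We know of no earlier stabilizability threshold of this kind.

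Several ingredients are borrowed. The effect of shirking on future rents is central in \cite{HS}. Suspending effort so that the agent's stake can recover appears in \cite{Zhu}, and moving work between agents to provide incentives appears in \cite{AB}. Lyapunov and moment Lyapunov exponents are classical \cite{FK,Arn}, as is exponential tilting \cite{DZ}. Large deviations are applied to static moral hazard in \cite{FII}.

\subsection{Organization of the Paper}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:agent} studies the manager's incentives. Section~\ref{sec:principal} proves the two main theorems. Section~\ref{sec:bench} compares them with full information and with two managers. Section~\ref{sec:cases} gives examples, and Section~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:model}
We write $|y|$ for the $\ell^1$ norm, $\|M\|$ for the induced matrix norm, and $|y|_2$ for the Euclidean norm. We put $\ell(y)=\min_iy_i$ and $\one=(1,\dots,1)^\T$. Inequalities between vectors or matrices are entrywise. The constant $C$ may change from line to line.

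\subsection{Systemic Risk Dynamics}
The risk $Y_t\in\R_+^N$ responds to the effort $E_t\in\R_+^N$ according to
\begin{equation}\label{eq:Y}
dY_t=(AY_t-E_t)\,dt+\Sigma(Y_t)\,dB_t,\qquad Y_0=y_0\in(0,\infty)^N,
\end{equation}
where $B$ is a standard $N$-dimensional Brownian motion.

\begin{assumption}\label{as:net}
The off-diagonal entries of $A=(a_{ij})$ are nonnegative, and the directed graph of the positive ones is strongly connected. Moreover, $\Sigma(y)=\diag(\sigma_1y_1,\dots,\sigma_Ny_N)$ with all $\sigma_i>0$.
\end{assumption}

This is the volatility of the LQ model in \cite{CZB}, with a constant diagonal coefficient. Unlike \cite{CZB}, we keep the risk nonnegative and put no upper bound on effort or pay. A failure to stabilize therefore cannot be blamed on saturation.

Let $M_{u,t}$ be the fundamental matrix of \eqref{eq:Y} with $E=0$, and let $M_t=M_{0,t}$. Let $\PP^0$ be the law of the \emph{unmanaged network} $Y_t=M_ty_0$. Define
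\[
\chi=\lim_{t\to\infty}\frac1t\,\E\log\|M_t\|,\qquad
\Lambda(\alpha)=\lim_{t\to\infty}\frac1t\log\E\|M_t\|^\alpha\quad(\alpha\ge0).
\]
By subadditivity, both limits exist and are infima over $t>0$. We write $\lambda(A)$ for the Perron eigenvalue of $A$, that is, its eigenvalue of largest real part.

We will cut time into blocks of length $h\ge1$. Put
\[
t_n=nh,\qquad X_n=\log\ell(M_{t_{n-1},t_n}\one),\qquad S_n=X_1+\dots+X_n,\qquad k(\alpha)=\log\E e^{\alpha X_1}.
\]
The variables $X_n$ are independent and identically distributed (i.i.d.).

\begin{lemma}\label{lem:flow}
\begin{itemize}
\item[(a)] The matrices $M_{u,t}$ are nonnegative, and $\sup_{t\le h}\|M_t\|$ has all moments. There are i.i.d.\ variables $\xi_n\ge1$ with all moments, each determined by the increments of $B$ on $[t_{n-1},t_n]$, such that $M_{t_{n-1},t}\ge\xi_n^{-1}I$ on that interval. In particular, $k$ is finite and smooth, and under $\PP^0$,
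\begin{equation}\label{eq:min}
\ell(Y_t)\ge\ell(y_0)e^{S_n}/\xi_{n+1},\qquad t_n\le t\le t_{n+1}.
\end{equation}
\item[(b)] $\Lambda$ is finite and convex, $\Lambda(1)=\lambda(A)$, and $\Lambda(\alpha)/\alpha$ decreases to $\chi$ as $\alpha\downarrow0$.
\item[(c)] $k'(0)\ge h\chi-C$ and $k(\alpha)\ge h\Lambda(\alpha)-C$, uniformly for $h\ge1$ and bounded $\alpha\ge0$.
\item[(d)] Under $\PP^0$, $t^{-1}\log Y^i_t\to\chi$ almost surely for every node $i$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $b^i_t=(a_{ii}-\sigma_i^2/2)t+\sigma_iB^i_t$ and $D_t=\diag(e^{b^i_t})$, and let $A'$ be the off-diagonal part of $A$. It\^o's formula gives
\begin{equation}\label{eq:ode}
M_t=D_t\tilde M_t,\qquad \tfrac{d}{dt}\tilde M_t=D_t^{-1}A'D_t\tilde M_t,\qquad\tilde M_0=I.
\end{equation}
The coefficients are nonnegative, so $M_t\ge D_t$. Take $\xi_1=\exp(\max_i\sup_{t\le h}|b^i_t|)$, and likewise in later blocks. The moment bound for $M$ is standard for linear equations. Inequality \eqref{eq:min} follows from $\ell(My)\ge\ell(M\one)\ell(y)$.

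(b) H\"older's inequality gives convexity, and $\Lambda(0)=0$. The norm $\|M_t\|$ is comparable to $\one^\T M_t\one$, whose mean is $\one^\T e^{At}\one$. Hence $\Lambda(1)=\lambda(A)$. Finally,
$\chi\le\Lambda(\alpha)/\alpha\le(\alpha t)^{-1}\log\E\|M_t\|^\alpha$.
Let $\alpha\downarrow0$ and then $t\to\infty$.

(c) Let $\xi$ denote $\xi_1$ for $h=1$. By \eqref{eq:ode},
\[
M_1\ge\xi^{-1}\exp(\xi^{-2}A')\ge\xi^{-2N}\sum_{j=0}^{N-1}(A')^j/j!.
\]
The last sum has positive entries by strong connectivity. So the smallest entry $\kappa$ of $M_{h-1,h}$ is positive and $\log\kappa$ is integrable. Its law does not depend on $h$, and it is independent of $M_{h-1}$. Now use $e^{X_1}\ge\kappa\|M_{h-1}\|$ and the fact that $\chi$ and $\Lambda$ are infima.

(d) By \eqref{eq:min} and the law of large numbers, the lower limit is at least $k'(0)/h$. By submultiplicativity, the upper limit is at most $h^{-1}\E\log\|M_h\|$. Let $h\to\infty$.
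\end{proof}

\subsection{Dynamic Principal-Agent Model}
The principal observes only $Y$. We regard $Y$ as the coordinate process on $C([0,\infty),\R_+^N)$, with filtration $(\Y_t)$. A \emph{contract} is a predictable payment flow $p_t\ge0$. Both parties discount at rate $r>0$.

\begin{assumption}\label{as:cost}
The agent's utility of payment is $p^\eta$, where $0<\eta\le1$. His effort cost $f:\R_+^N\to\R_+$ is convex, continuously differentiable, positive away from $0$, and homogeneous of degree $m\ge2$. We put $s=m/\eta$.
\end{assumption}

Assumptions~\ref{as:net} and~\ref{as:cost} hold throughout. The \emph{LQ case} is $\eta=1$ and $f(E)=\frac12E^\T RE$ with $R$ positive definite.

A \emph{strategy} is a predictable effort process $E$, together with a law $\PP$ under which $Y$ is a weak solution of \eqref{eq:Y} and $\E\int_0^\infty e^{-rt}f(E_t)\,dt<\infty$. We do not require $\PP$ to be locally equivalent to $\PP^0$, so the agent may drive risks to zero in finite time. Under every strategy, variation of constants gives
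\begin{equation}\label{eq:comp}
0\le Y_t=M_{u,t}Y_u-\int_u^tM_{v,t}E_v\,dv\le M_{u,t}Y_u .
\end{equation}

\begin{definition}[Admissible Mechanism]
A triple $(p,\PP,E)$ is an admissible mechanism if it satisfies three conditions.
\begin{itemize}
\item[(i)] Incentive compatibility: $(\PP,E)$ maximizes $\E\int_0^\infty e^{-rt}(p_t^\eta-f(E_t))\,dt$ over all strategies.
\item[(ii)] Individual rationality: this maximum is at least a given number $w_0\ge0$.
\item[(iii)] The budget $\B=\E\int_0^\infty e^{-rt}p_t\,dt$ is finite.
\end{itemize}
\end{definition}

\begin{definition}[Rational Stabilizability]
The network is rationally stabilizable if $Y_t\to0$ almost surely under some admissible mechanism. For $q>0$, its optimal growth rate is
\[
g^*(q)=\inf\ \limsup_{t\to\infty}\frac1t\log\E|Y_t|^q,
\]
where the infimum is over admissible mechanisms.
\end{definition}

Our contracts use stochastic integrals and Lipschitz stochastic equations driven by $Y$. By \cite{Kar}, these can be defined as functionals of the path of $Y$, simultaneously for all semimartingale laws.

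\subsection{Overview of the Methodology}
The following picture is heuristic and is not used in the proofs. Suppose that the unmanaged risk reaches $e^{vt}$ with probability about $e^{-I(v)t}$. Making the agent work at that level takes a stake of $e^{mvt}$ in utility, or $e^{svt}$ in money. The present cost of providing it is $e^{(sv-I(v)-r)t}$. Paths with $sv-I(v)>r$ are unaffordable, which suggests
\[
g^*(q)=\sup\{qv-I(v):sv-I(v)\ge r\}.
\]
The formula for $g(q)$ is the Lagrange dual of this expression. The additional condition $\Lambda(m)>r$ says that the noise can exhaust the stake in the first place.

The proof has three steps. We first turn incentive compatibility into a bound on the effort prescribed along \emph{unmanaged} paths. We then tilt the noise in two stages, to exhaust the stake and to keep it exhausted. Finally, we construct a contract that attains the resulting bound.

\section{Analysis of the Manager's Incentives}\label{sec:agent}

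\subsection{Incentives along Unmanaged Paths}
For an admissible mechanism, define the agent's stake and the remaining budget by
\[
W_t=\E\Big[\int_t^\infty e^{-r(u-t)}(p_u^\eta-f(E_u))\,du\,\Big|\,\Y_t\Big],\qquad
V_t=\E\Big[\int_t^\infty e^{-r(u-t)}p_u\,du\,\Big|\,\Y_t\Big].
\]
Since $E$ is a functional of the path, it can also be evaluated under $\PP^0$. Put $\theta_t=\Sigma(Y_t)^{-1}E_t$ while $\ell(Y_t)>0$.

\begin{lemma}\label{lem:rent}
Under $\PP^0$, the process $\theta$ is almost surely locally square integrable. Let
\[
Z_t=\exp\Big(-\int_0^t\theta_u^\T dB_u-\frac12\int_0^t|\theta_u|_2^2\,du\Big),
\]
where $B$ drives the unmanaged network. Then:
\begin{itemize}
\item[(a)] $\E F\ge\E^0[Z_tF]$ for every $\Y_t$-measurable $F\ge0$. In particular, $W_t$ and $V_t$ are well defined under $\PP^0$.
\item[(b)] $0\le W_t\le r^{\eta-1}V_t^\eta$.
\item[(c)] Under $\PP^0$, the processes $e^{-rt}W_t+\int_0^te^{-ru}f(E_u)\,du$ and $e^{-rt}Z_tV_t$ are supermartingales.
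\end{itemize}
\end{lemma}

\begin{proof}
We first prove (b) under $\PP$. If $W_t<0$ with positive probability, the agent gains by stopping work at time $t$ on that event. The upper bound is Jensen's inequality.

Let $\tau_j$ be the first time at which $t=j$, $\ell(Y_t)\le1/j$, or $\int_0^t|\theta_u|_2^2\,du\ge j$. By Girsanov's theorem and uniqueness for the linear equation, $\PP=Z_{\tau_j}\PP^0$ on $\Y_{\tau_j}$. Under $\PP^0$, the process $Y$ generates the Brownian filtration. Martingale representation is preserved by an equivalent change of measure \cite{RY}. Hence the $\PP$-martingale
$G_t=e^{-rt}W_t+\int_0^te^{-ru}(p_u^\eta-f(E_u))\,du$
satisfies
\begin{equation}\label{eq:rep}
dG_t=-e^{-rt}\zeta_t^\T(dY_t-AY_t\,dt+E_t\,dt)\quad\text{on }[0,\tau_j]
\end{equation}
for some predictable $\zeta$.

We derive a first-order condition as in \cite{San}. Fix $\varepsilon\in(0,1)$ and put
\[
\pi_t=f(E_t)-f((1-\varepsilon)E_t)-\varepsilon\zeta_t^\T E_t.
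\]
Let the agent use $(1-\varepsilon)E_t$ when $\pi_t>0$ and $t\le\vartheta$, and $E_t$ otherwise. Here $\vartheta\le\tau_j$ is a stopping time up to which both $\int|\Sigma\zeta|_2^2$ and the Girsanov density of this deviation are bounded. Such times exhaust $[0,\tau_j]$. The deviation is a strategy with law $\PP'\sim\PP$, and $\E'G_\infty=\E'G_\vartheta$. By \eqref{eq:rep}, it changes the agent's payoff by $\E'\int_0^\vartheta e^{-rt}\pi_t^+\,dt$. Incentive compatibility forces $\pi\le0$ almost everywhere. Letting $\varepsilon\downarrow0$ along a sequence gives
\[
\zeta_t^\T E_t\ge mf(E_t)\ge2f(E_t).
\]

Under $\PP^0$, the process $dY_t-AY_t\,dt$ has no drift. Up to $\tau_j$, the first process in (c) therefore has drift
$e^{-rt}(2f(E_t)-p_t^\eta-\zeta_t^\T E_t)\le0$.
It is nonnegative, so when stopped at $\tau_j$ it is a supermartingale. With $\tau_\infty=\lim\tau_j$, we obtain
\[
\E^0\int_0^{\tau_\infty}e^{-rt}f(E_t)\,dt\le W_0<\infty .
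\]
Under $\PP^0$ the risk is continuous and strictly positive, and $|E|^2\le C(1+f(E))$. Thus $\int_0^{\tau_\infty}|\theta|_2^2<\infty$ on $\{\tau_\infty<\infty\}$. By the definition of $\tau_j$, this event is $\PP^0$-null.

Letting $j\to\infty$ in $\E F\ge\E^0[Z_tF;\tau_j>t]$ proves (a), and so (b) also holds under $\PP^0$. Since $e^{-rt}V_t$ is a $\PP$-supermartingale, the second process in (c), stopped at $\tau_j$, is a $\PP^0$-supermartingale. Fatou's lemma removes the stopping from both processes.
\end{proof}

\subsection{Exhaustion of Incentives}
By Lemma~\ref{lem:rent}(a), the managed network follows an unmanaged path with comparable probability as long as $Z$ stays away from zero. We now find many paths on which it does.

To \emph{tilt block $n$ by $\alpha$} means to weight its Brownian increments by $e^{\alpha X_n-k(\alpha)}$. Under this tilt, $aX_n$ minus the logarithm of the weight has mean
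\[
d_a(\alpha)=k(\alpha)+(a-\alpha)k'(\alpha).
\]
Given $\alpha$ and an integer $n_0$, let $\Q$ be the law of the unmanaged network when the blocks are independent, the first $n_0$ are tilted by $m$, and the others are tilted by $\alpha$. Let $L_n=d\Q/d\PP^0$ on $\Y_{t_n}$. From now on, a subscript $n$ on $Y,W,V,Z$ refers to time $t_n$, and $\E_n$ denotes conditioning on $\Y_{t_n}$.

\begin{proposition}\label{prop:trap}
Fix $h\ge1$ and $\alpha\ge0$ such that $k(m)>rh$ and $d_s(\alpha)>rh$. There is a constant $C$ with the following property. For every admissible mechanism, with $b=1+\B$, there is $n_0\le Cb^{2/s}$ such that
\[
\Q\Big(\inf_nZ_n\ge\exp(-Cb^{2/s})\Big)\ge\frac12 .
\]
\end{proposition}

\begin{proof}
The constants below do not depend on the mechanism or on $n_0$. Put
\[
\Delta_n=\log Z_{n+1}-\log Z_n,\qquad z_n=W_ne^{-mS_n},\qquad\varphi(z)=z^{1/(4m)}+z^{1/(2m)}.
\]

\emph{Step 1: one block.} Let $\Theta_n=\int_{t_n}^{t_{n+1}}|\theta|_2^2\,dt$ and $F_n=e^{-mS_n}\int_{t_n}^{t_{n+1}}f(E)\,dt$. Lemma~\ref{lem:rent}(c) gives $\E^0_nF_n\le e^{rh}z_n$. By \eqref{eq:min} and H\"older's inequality, $\Theta_n^{1/2}\le C\xi_{n+1}F_n^{1/m}$. Since $m\ge2$, the Cauchy--Schwarz and Jensen inequalities yield $\E^0_n\Theta_n^{1/2}\le Cz_n^{1/m}$. By the Burkholder--Davis--Gundy inequality,
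\[
\E^0_n|\Delta_n|^{1/2}\le C\,\E^0_n\big[\Theta_n^{1/4}+\Theta_n^{1/2}\big]\le C\big(z_n^{1/(2m)}+z_n^{1/m}\big).
\]
The weight of a block is square integrable. A second use of Cauchy--Schwarz gives
\begin{equation}\label{eq:step}
\E^{\Q}_n|\Delta_n|^{1/4}\le C_0\,\varphi(z_n).
\end{equation}

\emph{Step 2: the first stage.} For $n\le n_0$ we have $L_n=e^{mS_n-nk(m)}$. Therefore
\[
\E^{\Q}z_n=e^{-nk(m)}\E^0W_n\le W_0e^{-n(k(m)-rh)}.
\]
The function $\varphi$ is concave, and $W_0\le r^{\eta-1}b^\eta$. Summing \eqref{eq:step}, we get
\begin{equation}\label{eq:first}
\E^{\Q}\sum_{n<n_0}|\Delta_n|^{1/4}\le C_1b^{1/(2s)}.
\end{equation}

\emph{Step 3: the second stage.} The sequence $\Gamma_n=sS_n-\log L_n-rt_n$ has independent increments under $\Q$. Their mean is $d_s(m)-rh$ in the first stage and $d_s(\alpha)-rh$ in the second. Both are positive, because $s\ge m$ and $k'(m)\ge k(m)/m>0$. Apply the strong law of large numbers to each stage. It gives $\delta>0$ and $C_2$ such that
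\[
\Q(\Gamma_n\ge\delta n-C_2\text{ for all }n)\ge7/8.
\]
By Lemma~\ref{lem:rent}(c), $\hat V_n=e^{-rt_n}Z_nV_n/L_n$ is a nonnegative $\Q$-supermartingale starting at $\B$. Hence $\Q(\sup_n\hat V_n>8b)\le1/8$.

Put $J=8(C_1+1)b^{1/(2s)}$. Let $n^*$ be the first $n$ at which
\[
\Gamma_n<\delta n-C_2,\qquad\text{or}\qquad\hat V_n>8b,\qquad\text{or}\qquad\sum_{i<n}|\Delta_i|^{1/4}>J.
\]
For $n<n^*$ we have $|\log Z_n|\le J^4$. Lemma~\ref{lem:rent}(b) then gives
\[
z_n\le r^{\eta-1}\big(V_ne^{-sS_n}\big)^\eta=r^{\eta-1}\big(\hat V_ne^{-\Gamma_n}/Z_n\big)^\eta
\le r^{\eta-1}\big(8b\,e^{C_2+J^4-\delta n}\big)^\eta=:\bar z_n.
\]
The numbers $\bar z_n$ do not depend on $n_0$. Choose $n_0$ as the least integer with $C_0\sum_{n\ge n_0}\varphi(\bar z_n)\le1$. Then $n_0\le C(1+J^4+\log b)\le Cb^{2/s}$. By \eqref{eq:step} and \eqref{eq:first},
\[
\E^{\Q}\sum_{n<n^*}|\Delta_n|^{1/4}\le C_1b^{1/(2s)}+1\le J/8.
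\]
So the third stopping condition also occurs at $n^*$ with probability at most $1/8$. It follows that $\Q(n^*=\infty)\ge5/8$. On this event, $\inf_nZ_n\ge e^{-J^4}$.
\end{proof}

\subsection{Incentives for One Block of Work}
We next show that a large stake buys one block of effective work. We use the payment process of \cite[Theorem~1]{CZB}, stopped before it can become negative. For a gain $K>0$ and an initial reserve $w>0$, let
\begin{equation}\label{eq:U}
U_t=w+\int_0^te^{-ru}\Big[f(KY_u)\,du-\nabla f(KY_u)^\T(dY_u-AY_u\,du+KY_u\,du)\Big].
\end{equation}
Let $\tau$ be the minimum of $h$ and the exit time of $U$ from $(w/2,2w)$. The \emph{recommended effort} is $KY_t$ up to $\tau$ and zero afterwards.

\begin{lemma}\label{lem:work}
Let the risk start at $y\in\R_+^N\setminus\{0\}$.
\begin{itemize}
\item[(a)] Every strategy satisfies $\E[U_\tau-\int_0^he^{-ru}f(E_u)\,du]\le w$. The recommended effort gives equality.
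\item[(b)] Fix $h$, $\delta>0$ and finitely many exponents $a>0$. There are $K$ and $H$, independent of $y$, such that with $w=H|y|^m$ the recommended effort gives $\E|Y_h|^a\le\delta|y|^a$ for each of these exponents.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On $[0,\tau]$, the process $U_t-\int_0^te^{-ru}f(E_u)\,du$ is dominated by an integrable variable. Its drift is
\[
e^{-rt}\big[f(KY_t)+\nabla f(KY_t)^\T(E_t-KY_t)-f(E_t)\big].
\]
This is nonpositive by convexity, and it vanishes when $E_t=KY_t$.

(b) Under the recommended effort, $Y_t=e^{-K(t\wedge\tau)}M_ty$. Homogeneity and the Burkholder--Davis--Gundy inequality give $\E|U_\tau-w|\le C_K|y|^m$, where $C_K$ does not depend on $H$ or $y$. Thus $\PP(\tau<h)\le2C_K/H$, and
\[
\E|Y_h|^a/|y|^a\le e^{-aKh}\,\E\|M_h\|^a+\big(2C_K\E\|M_h\|^{2a}/H\big)^{1/2}.
\]
Choose $K$ large, and then $H$ large.
\end{proof}

\section{The Principal's Problem: Stabilization by Contract}\label{sec:principal}
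For $\beta\in\{m,s\}$, $q>0$ and $\mu\ge0$, define
\[
\Phi_\beta(q,\mu)=(1+\mu)\Lambda\Big(\frac{q+\beta\mu}{1+\mu}\Big)-\mu r,\qquad g(q)=\inf_{\mu\ge0}\Phi_s(q,\mu).
\]

\subsection{A Contract with Working and Waiting Blocks}
When the stake is large relative to the risk, the principal asks for work. Otherwise she waits and ties the stake to an \emph{increasing} function of the risk. This moves her promises to the paths on which she will need them.

\begin{proposition}\label{prop:build}
Let $q>0$ and $g_1\in\R$. Suppose that $g_1>g(q)$ or that $\Lambda(m)<r$. Then some admissible mechanism satisfies
\[
\E\sup_{t\le u\le t+1}|Y_u|^q\le Ce^{g_1t}\qquad\text{for all }t\ge0.
\]
\end{proposition}

\begin{proof}
In the first case, take $\beta=s$ and choose $\mu$ with $\Phi_\beta(q,\mu)<g_1$. In the second case, Jensen's inequality lets us assume that $q\ge s$ and $g_1<0$. Take $\beta=m$. Since $\Phi_m(q,\mu)/\mu\to\Lambda(m)-r<0$, we can again choose $\mu$ with $\Phi_\beta(q,\mu)<g_1$. Put
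\[
\gamma=\frac m\beta\le1,\qquad\alpha=\frac{q+\beta\mu}{1+\mu},\qquad\nu(y)=\E|M_hy|^\alpha,\qquad
\varrho=2^\mu e^{-\mu rh}\big(\E\|M_h\|^\alpha\big)^{1+\mu}.
\]
Fix $h$ so large that $2\varrho\le e^{g_1h}$. Let $c_0=\varrho/\E\|M_h\|^q$, and choose $\delta\in(0,1/2]$ with $(2^{\mu/\gamma}+c_0)\delta\le2\varrho c_0$. Take $K$ and $H$ from Lemma~\ref{lem:work}(b) for the exponents $q$, $\beta$ and $q+\beta\mu$.

\emph{The contract.} The principal keeps an account $W_n$, starting from $W_0=w_0+1$. To ``pay $x_n$'' means to pay the constant flow $p$ on $(t_n,t_{n+1}]$ for which $\int_0^he^{-ru}p^\eta\,du=x_n$.
\begin{itemize}
\item \emph{Working block}, if $W_n\ge H|Y_n|^m$. Pay $x_n=W_n-H|Y_n|^m$. Run \eqref{eq:U} on this block with reserve $H|Y_n|^m$, recommend the effort of Lemma~\ref{lem:work}, and set $W_{n+1}=e^{rh}U_\tau$. If $Y_n=0$, set $W_{n+1}=0$.
\item \emph{Waiting block}, if $W_n<H|Y_n|^m$. Recommend zero effort and set
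\begin{equation}\label{eq:wait}
W_{n+1}=W_n\Big(\frac{e^{rh}|Y_{n+1}|^\alpha}{2\nu(Y_n)}\Big)^{\gamma}.
\end{equation}
Pay $x_n=W_n-e^{-rh}\E^0_nW_{n+1}$, where the expectation is for the unmanaged network started at $Y_n$. Jensen's inequality gives $x_n\ge0$.
\end{itemize}
Under the recommended effort, $Y_n\ne0$ and $W_n>0$ for all $n$.

\emph{Growth of the risk.} Assume that the recommendations are followed. Let
\[
G_n=|Y_n|^q\big(H|Y_n|^m/W_n\big)^{\mu/\gamma}.
\]
Put $F_n=G_n$ if the block starting at $t_n$ is a waiting block, and $F_n=c_0|Y_n|^q$ otherwise. Then
\[
\min\{1,c_0\}|Y_n|^q\le F_n\le G_n+c_0|Y_n|^q.
\]
In a waiting block, \eqref{eq:wait} and $q+\beta\mu=\alpha(1+\mu)$ give
\[
\E_nG_{n+1}=2^\mu e^{-\mu rh}\big(\nu(Y_n)/|Y_n|^\alpha\big)^{1+\mu}G_n\le\varrho G_n.
\]
Also $c_0\E_n|Y_{n+1}|^q\le\varrho|Y_n|^q\le\varrho G_n$. In a working block, $W_{n+1}\ge H|Y_n|^m/2$, so
\[
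G_{n+1}\le2^{\mu/\gamma}|Y_n|^q\big(|Y_{n+1}|/|Y_n|\big)^{q+\beta\mu}.
\]
Hence $\E_nF_{n+1}\le(2^{\mu/\gamma}+c_0)\delta|Y_n|^q$ in that case. In both cases, $\E_nF_{n+1}\le2\varrho F_n$. It follows that $\E|Y_n|^q\le Ce^{g_1t_n}$. Inequality \eqref{eq:comp} extends this bound to the supremum over a block.

\emph{Budget.} Let $\underline W_n=\min\{W_n,H|Y_n|^m\}$. In a waiting block, $e^{-rh}\E_nW_{n+1}^{1/\gamma}=\frac12\underline W_n^{1/\gamma}$. In a working block, $W_{n+1}\le2e^{rh}\underline W_n$, and Lemma~\ref{lem:work}(b) with exponent $\beta$ gives $\E_n\underline W_{n+1}^{1/\gamma}\le\frac12\underline W_n^{1/\gamma}$. Thus $e^{-rt_n}\E\underline W_n^{1/\gamma}\le C2^{-n}$. Using the same estimates once more, and then Jensen's inequality, we get
\begin{equation}\label{eq:trans}
e^{-rt_n}\E W_n^{1/\gamma}\le C2^{-n},\qquad e^{-rt_n}\E W_n\le C2^{-\gamma n}.
\end{equation}
The payment flow on a block is at most $CW_n^{1/\eta}$. If $\beta=s$, then $\gamma=\eta$, and \eqref{eq:trans} shows that $\B<\infty$. If $\beta=m$, we use $\nu(y)\ge|y|^\alpha/C$, which follows from Lemma~\ref{lem:flow}(a). It gives $W_{n+1}\le C|Y_n|^m(1+\|M_{t_n,t_{n+1}}\|^\alpha)$. So $\E W_{n+1}^{1/\eta}\le C\E|Y_n|^s$ is bounded, and again $\B<\infty$.

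\emph{Incentives.} By Lemma~\ref{lem:work}(a), the recommended effort in a working block has conditional expected discounted cost at most $W_n$. Its total cost is therefore finite by \eqref{eq:trans}. Under any strategy,
\[
x_n+\E_n\Big[e^{-rh}W_{n+1}-\int_{t_n}^{t_{n+1}}e^{-r(u-t_n)}f(E_u)\,du\Big]\le W_n,
\]
with equality under the recommendations. This is Lemma~\ref{lem:work}(a) in a working block, and it follows from \eqref{eq:comp} in a waiting block. Discount and sum over $n$. Since $W_n\ge0$, no strategy earns more than $W_0$. By \eqref{eq:trans}, the recommended strategy earns exactly $W_0>w_0$.
\end{proof}

\subsection{The Optimal Growth Rate}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:net} and~\ref{as:cost} hold, and let $q>0$.
\begin{itemize}
\item[(a)] If $\Lambda(m)<r$, then $g^*(q)=-\infty$.
\item[(b)] If $\Lambda(m)>r$, then
\[
g^*(q)=g(q)=\min_{\mu\ge0}\Big\{(1+\mu)\Lambda\Big(\frac{q+s\mu}{1+\mu}\Big)-\mu r\Big\}.
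\]
Moreover, for each $\varepsilon>0$ there is $C$ such that every admissible mechanism with budget $\B$ satisfies
\begin{equation}\label{eq:lower}
\E|Y_t|^q\ge\exp\Big((g(q)-\varepsilon)t-C(1+\B)^{2/s}\Big)\qquad\text{for all }t\ge0.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:build} gives (a) and the inequality $g^*(q)\le g(q)$. Now let $\Lambda(m)>r$. Write $g=g(q)$, $\Phi(\mu)=\Phi_s(q,\mu)$ and $\alpha_\mu=(q+s\mu)/(1+\mu)$.

\emph{Step 1: choice of the tilt.} Lemma~\ref{lem:flow}(b) gives $\Lambda(s)\ge\Lambda(m)>r$. Thus $\Phi(\mu)/(1+\mu)$ has a positive limit as $\mu\to\infty$. So the infimum defining $g$ is attained, and $1+\mu\le C(1+\Phi(\mu)-g)$. Define
\[
\Psi(\mu)=(1+\mu)k(\alpha_\mu)-\mu(rh+1).
\]
By Lemma~\ref{lem:flow}(c), there is $C'$, independent of $h$, such that
\[
\Psi(\mu)\ge h\Phi(\mu)-C(1+\mu)\ge hg-C'+(h-C')(\Phi(\mu)-g).
\]
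Fix $h>C'$ so large that $C'\le\varepsilon h/2$ and $k(m)>rh$. Then $\Psi$ has a minimizer $\mu^*\ge0$, and $\Psi(\mu^*)\ge h(g-\varepsilon/2)$. Differentiation gives
\[
\Psi'(\mu)=d_s(\alpha_\mu)-rh-1,\qquad\Psi(\mu)-\mu\Psi'(\mu)=d_q(\alpha_\mu).
\]
At the minimizer, $\Psi'(\mu^*)\ge0$ and $\mu^*\Psi'(\mu^*)=0$. Hence $\alpha=\alpha_{\mu^*}$ satisfies
\[
d_s(\alpha)>rh,\qquad d_q(\alpha)\ge h(g-\varepsilon/2).
\]

\emph{Step 2: change of measure.} Take $n_0$ and $\Q$ from Proposition~\ref{prop:trap}, and let $t_n\le t\le t_{n+1}$. By Lemma~\ref{lem:rent}(a) and \eqref{eq:min},
\[
\E|Y_t|^q\ge\E^0\big[Z_{n+1}|Y_t|^q\big]\ge\ell(y_0)^q\,\E^{\Q}\Big[Z_{n+1}\cdot e^{qS_n-\log L_n}\cdot\frac{L_n}{\xi_{n+1}^qL_{n+1}}\Big].
\]
We bound the three factors. The first is at least $\exp(-C(1+\B)^{2/s})$ with $\Q$-probability at least $1/2$. The increments of $qS_n-\log L_n$ have mean $d_q(m)$ in the first stage and $d_q(\alpha)$ in the second. By the law of large numbers for each stage, with probability at least $7/8$,
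\[
qS_n-\log L_n\ge(g-\varepsilon)t_n-C(1+n_0).
\]
The third factor is positive and has one of two fixed laws, so it exceeds $1/C$ with probability at least $7/8$. All three bounds hold together with probability at least $1/4$. Since $n_0\le C(1+\B)^{2/s}$, this proves \eqref{eq:lower}, and hence $g^*(q)\ge g$.
\end{proof}

\textit{Remark:} The choice $\mu=0$ gives $\Lambda(q)$, the growth rate without a manager. We also have
\begin{equation}\label{eq:gr}
g(q)-r=\inf_{\mu\ge0}(1+\mu)\big(\Lambda(\alpha_\mu)-r\big),
\end{equation}
and $\Lambda$ is increasing wherever it is positive. So if $q\le m$ and $\Lambda(q)>r$, then $g^*(q)=\Lambda(q)$. In that case no contract improves the growth rate at all.

\subsection{Rational Stabilizability}

\begin{theorem}\label{thm:as}
Let Assumptions~\ref{as:net} and~\ref{as:cost} hold, and put
\[
r^*=\min\{\Lambda(m),\,m\chi/\eta\}.
\]
\begin{itemize}
\item[(a)] If $r>r^*$, then under some admissible mechanism $Y_t\to0$ exponentially fast, almost surely.
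\item[(b)] If $r<r^*$, then $\chi>0$, and every admissible mechanism satisfies
\[
\PP\Big(\lim_{t\to\infty}\frac1t\log Y^i_t=\chi\ \text{ for every node }i\Big)>0.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose that $r>s\chi$. By Lemma~\ref{lem:flow}(b), $\Phi_s(\mu^2,\mu)/\mu\to s\chi-r<0$ as $\mu\downarrow0$. So $g(q)<0$ for some $q>0$. In this case, and also when $r>\Lambda(m)$, Proposition~\ref{prop:build} applies with some $g_1<0$. Markov's inequality and the Borel--Cantelli lemma give the claim.

(b) We have $\chi>r/s>0$. By Lemma~\ref{lem:flow}(c), for large $h$ both $k(m)>rh$ and $d_s(0)=sk'(0)>rh$. Apply Proposition~\ref{prop:trap} with $\alpha=0$. Only finitely many blocks are tilted, so $\Q$ is equivalent to $\PP^0$ on $\Y_\infty$. Hence, for some $c>0$, the event $\Omega_0=\{\inf_nZ_n\ge c\}$ has positive $\PP^0$-probability. Lemma~\ref{lem:rent}(a) gives
\[
\PP(\Omega_1)\ge c\,\PP^0(\Omega_1\cap\Omega_0)\qquad\text{for all }\Omega_1\in\textstyle\bigcup_n\Y_{t_n}.
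\]
The monotone class theorem extends this inequality to $\Y_\infty$. Apply it to the event in Lemma~\ref{lem:flow}(d).
\end{proof}

\textit{Remark:} For a risk-neutral manager, $r^*=m\chi$. When $\chi>0$, risk aversion raises the threshold, but never above $\Lambda(m)$. It is a \emph{low} discount rate that prevents stabilization, because a patient manager values the rents that a growing risk would bring him. The threshold does not depend on the initial risk, the reservation payoff, or the scale of the effort cost.

\section{Benchmark Scenarios}\label{sec:bench}

\subsection{Full Information and the Information Rent}
If effort is observed, the principal dictates it subject only to individual rationality. She can choose $E_t=KY_t$ and $p_t=(f(KY_t)+rw_0)^{1/\eta}$. Then $Y_t=e^{-Kt}M_ty_0$. For large $K$ the budget is finite, and any given moment decays at any given rate. The limits in Section~\ref{sec:principal} are therefore caused by hidden effort.

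As in \cite{CZB}, the \emph{information rent} is the principal's infimal cost with hidden effort minus her infimal cost with observed effort. We consider the costs
\[
J_\infty=\B+\E\int_0^\infty e^{-rt}|Y_t|^q\,dt,\qquad
J_T=\B+\E\Big[\int_0^Te^{-rt}\rho^\T Y_t\,dt+e^{-rT}\rho^\T Y_T\Big],
\]
where $\rho\in(0,\infty)^N$. We use $J_T$ only in the LQ case, for contracts that end at $T$ with a payment $c_T\ge0$. Such a payment is equivalent to the flow $p_t=rc_T$ for $t>T$, so these contracts are covered by our results.

\begin{theorem}\label{thm:rent}
Let Assumptions~\ref{as:net} and~\ref{as:cost} hold.
\begin{itemize}
\item[(a)] The information rent for $J_\infty$ is finite if $\Lambda(\min\{q,m\})<r$, and infinite if $\Lambda(\min\{q,m\})>r$.
\item[(b)] In the LQ case, the information rent $I_R(T)$ for $J_T$ is bounded if $\lambda(A)<r$. If $\lambda(A)>r$, then $T/C\le I_R(T)\le CT$ for all large $T$.
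\end{itemize}
\end{theorem}

\begin{proof}
The full-information costs are nonnegative. The policy above shows that they are finite, and bounded uniformly in $T$. It remains to estimate the costs with hidden effort.

(a) If $\Lambda(q)<r$, a constant payment with zero effort has finite cost. If $\Lambda(m)<r$, use Proposition~\ref{prop:build}. Now suppose that $\Lambda(\min\{q,m\})>r$. Then $\Lambda(m)>r$. Since $\alpha_\mu\ge\min\{q,m\}$, equation \eqref{eq:gr} gives $g(q)>r$. By \eqref{eq:lower}, every admissible mechanism has $J_\infty=\infty$.

(b) If $\lambda(A)<r$, a constant payment with zero effort has bounded cost. Let $\lambda(A)>r$. Then $\Lambda(2)>r$ and $g(1)=\lambda(A)$. By \eqref{eq:lower} with $s=2$, there is $c>0$ such that
\[
J_T\ge\B+\exp\big(cT-C(1+\B)\big).
\]
For large $T$, the right side is at least $T/C$ for every $\B\ge0$, after enlarging $C$.

For the upper bound, use Lemma~\ref{lem:work}(a) with $h=T$, $K=C_1T$ and $w=C_2K$, and pay only $c_T=e^{rT}U_\tau$. This mechanism is admissible for large $T$, and $\B\le2w\le CT$. Let $\bar\sigma=\max_i\sigma_i$ and $a=K/(2\bar\sigma^2)$. By It\^o's formula, $(e^{-Kt/2}|M_ty_0|)^a$ has relative drift at most $a(C-K/2+a\bar\sigma^2/2)$. For large $K$ it is therefore a supermartingale. Consequently,
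\[
\PP\big(|Y_t|\ge2|y_0|e^{-Kt/2}\text{ for some }t\le\tau\big)\le2^{-a}.
\]
Until $\tau$ or the first such time, the drift integral and the quadratic variation of $U$ are both at most $CK$. For large $C_2$, the exponential martingale inequality gives
\[
\PP(\tau<T)\le2^{-a}+2e^{-K}.
\]
The event $\{\tau=T\}$ contributes a bounded amount to the expected loss. By \eqref{eq:comp} and Cauchy--Schwarz, its complement contributes at most $e^{CT}\PP(\tau<T)^{1/2}$, with $C$ independent of $C_1$. This is bounded when $C_1$ is large.
\end{proof}

\subsection{Two Managers}
Suppose that the principal hires two managers, each as in Assumption~\ref{as:cost}. The total effort in \eqref{eq:Y} is $E^1+E^2$, and she still observes only $Y$. In a Nash equilibrium, neither manager can gain by changing his strategy while the other's effort rule stays fixed.

\begin{theorem}\label{thm:two}
Let Assumptions~\ref{as:net} and~\ref{as:cost} hold, and let $f$ be nondecreasing in each coordinate. For all $r,q,c>0$, there are two contracts with nonnegative payments and a Nash equilibrium in which both managers earn at least $w_0$, both budgets are finite, and $\E|Y_t|^q\le Ce^{-ct}$.
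\end{theorem}

\begin{proof}
Take $K$ large, and $H\ge K^{m-1}$ with $H|y_0|^m\ge w_0$. All payments stop if $Y$ reaches the origin. Until then, the principal keeps the accounts
\[
W^1_t=H|Y_t|^me^{x_t},\qquad W^2_t=H|Y_t|^me^{-x_t},\qquad x_0=0.
\]
Manager 1 is \emph{active} until $x$ hits $-1$. Manager 2 is then active until $x$ hits $1$, and so on. Put $\iota_t=1$ when manager 1 is active and $\iota_t=-1$ otherwise. The recommended effort $\bar E^j$ is $KY$ for the active manager and $0$ for the passive one. The active manager's account satisfies $W^{\rm act}\ge H|Y|^m/e$. Define $x$ by
\[
dx_t=-\iota_t\Big(\frac{m\one}{|Y_t|}+\frac{\nabla f(KY_t)}{W^{\rm act}_t}\Big)^{\!\T}d\tilde Y_t,\qquad
d\tilde Y_t=dY_t-AY_t\,dt+KY_t\,dt.
\]
The coefficient is Lipschitz in $x$ between switches, locally uniformly in $Y\neq0$. Its norm is at most $C/|Y_t|$, with $C$ independent of $K$ and $H$. So the switches do not accumulate before $Y$ reaches the origin, and the volatility of $x$ is bounded independently of $K$ and $H$.

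Recall that $|Y|=\one^\T Y$. It\^o's formula gives
\[
dW^j_t=(\kappa^j_t-mK)W^j_t\,dt+(\psi^j_t)^\T d\tilde Y_t,
\]
where $\kappa^j$ is a path functional bounded independently of $K$ and $H$, and
\[
\psi^{\rm act}=-\nabla f(KY),\qquad
\psi^{\rm pas}=W^{\rm pas}\Big(\frac{2m\one}{|Y|}+\frac{\nabla f(KY)}{W^{\rm act}}\Big)\ge0.
\]
Define the payments by $(p^j_t)^\eta=(r+mK-\kappa^j_t)W^j_t+f(\bar E^j_t)$. The right side is nonnegative for large $K$.

Suppose that manager $j$ uses $E^j$ while the other follows the recommendation. Then $\tilde Y$ has drift $\bar E^j-E^j$. The process
\begin{equation}\label{eq:two}
e^{-rt}W^j_t+\int_0^te^{-ru}\big((p^j_u)^\eta-f(E^j_u)\big)\,du
\end{equation}
has drift $e^{-rt}[f(\bar E^j)-f(E^j)+(\psi^j)^\T(\bar E^j-E^j)]$. This is nonpositive: by convexity when he is active, and by $\psi^j,E^j\ge0$ when he is passive. Since $W^j\ge0$, localization and monotone convergence bound his payoff by $W^j_0$.

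If both follow the recommendations, then $Y_t=e^{-Kt}M_ty_0$, and $x$ is a martingale with bounded volatility. For each $a>0$, Cauchy--Schwarz gives $\E(W^j_t)^a\le Ce^{(C_a-amK)t}$, with $C_a$ independent of $K$. The volatility of $W^j$ and the flow $(p^j)^\eta$ are both bounded by constant multiples of $W^j$. For large $K$, it follows that \eqref{eq:two} is a martingale, $e^{-rt}\E W^j_t\to0$, and the budgets and effort costs are finite. Each manager then earns exactly $W^j_0$, so the recommendations form an equilibrium. Taking $qK>\Lambda(q)+c$ gives the decay rate.
\end{proof}

\textit{Remark:} The shocks that drain the active manager's stake fill the stake of the passive one. The principal therefore always has a manager with enough to lose. The theorem does not cover collusion.

\section{Case Studies}\label{sec:cases}

\subsection{One-Node System}
Let $N=1$ and $A=a$. Then $\chi=a-\sigma^2/2$ and $\Lambda(\alpha)=\chi\alpha+\sigma^2\alpha^2/2$. Suppose that $\Lambda(m)>r$, and put $\omega=\sqrt{2(\Lambda(s)-r)}/\sigma$. Up to a term that does not depend on $\mu$,
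\[
\Phi_s(q,\mu)=\frac{\sigma^2}{2}\Big((1+\mu)\omega^2+\frac{(q-s)^2}{1+\mu}\Big).
\]
Minimizing over $\mu\ge0$ gives
\[
g^*(q)=\Lambda(q)-\frac{\sigma^2}{2}\Big(\max\{|q-s|-\omega,\,0\}\Big)^2 .
\]
Thus contracts cannot improve the growth rate of any moment whose order is within $\omega$ of $s$.

In the LQ case with $a=\sigma=1$, we have $2\chi=1$ and $\Lambda(2)=3$. There are three regimes.
\begin{center}
\begin{tabular}{lll}
\hline
Discount rate & Rationally stabilizable & Expected risk\\
\hline
$r<1$ & no & $g^*(1)=1$, as without a manager\\
$1<r<3$ & yes & $g^*(1)>1/2$, so it still grows\\
$r>3$ & yes & decays at any desired rate\\
\hline
\end{tabular}
\end{center}

\subsection{Networks}
By \eqref{eq:ode}, the entries of $M_t$ are nondecreasing in every link weight. Stronger interdependence can therefore only raise $r^*$. The threshold can be estimated from
\begin{equation}\label{eq:chi}
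\lambda\big(A-\tfrac12\diag(\sigma_i^2)\big)\le\chi\le\lambda(A).
\end{equation}
The upper bound is Lemma~\ref{lem:flow}(b). For the lower bound we use a convexity argument in the style of Kingman \cite{Kin}. Iterating \eqref{eq:ode} shows that $F(B)=\one^\T M_t\one$ is a positive mixture of exponentials of linear functionals of $B$. Hence $F(B)F(-B)\ge F(0)^2$. By symmetry, $\E\log F(B)\ge\log F(0)$, and $F(0)=\one^\T e^{t(A-\frac12\diag(\sigma_i^2))}\one$.

Consider the epidemic model $A=a_1G-a_0I$, where $G$ is the adjacency matrix of a strongly connected graph, $a_1>0$, and all $\sigma_i=\sigma$. By \eqref{eq:chi} and Theorem~\ref{thm:as}, the network is rationally stabilizable if $a_1\lambda(G)<a_0+r/s$. It is not rationally stabilizable if
\[
a_1\lambda(G)>a_0+\sigma^2/2+r/m.
\]
So a single manager extends the tolerable connectivity by only a bounded amount, although his effort is unlimited.

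Finally, take the LQ case on a directed four-node ring with the parameter values used in \cite{CZB}: diagonal entries $2$, link weights $0.2$ and $r=0.3$. Here $\lambda(A)=2.2>r$. Under every admissible mechanism, the expected risk grows at rate $2.2$ in the long run. The information rent grows linearly in $T$. If all $\sigma_i=1$, then $r^*\ge3.4$, so the network is not rationally stabilizable.

\section{Conclusion}\label{sec:end}
Under limited liability, incentive compatibility restricts which networks can be stabilized, much as a finite data rate does. For strongly connected linear networks with proportional volatility, power utility and homogeneous effort cost, we found the almost sure threshold and the optimal growth rate of every moment, apart from the boundary cases. Both depend on the network only through its Lyapunov exponents in the absence of management. Observing the effort removes the restriction, and so does hiring a second, non-colluding manager. The boundary cases, networks that are not strongly connected, and nonlinear contagion remain open.

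\begin{thebibliography}{99}
\bibitem{AB} Andrews, I., Barron, D.: The allocation of future business: dynamic relational contracts with multiple agents. Amer. Econ. Rev. 106 (2016)
\bibitem{Arn} Arnold, L.: A formula connecting sample and moment stability of linear stochastic systems. SIAM J. Appl. Math. 44 (1984)
\bibitem{AKG} Athans, M., Ku, R., Gershwin, S.B.: The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty. IEEE Trans. Automat. Control 22 (1977)
\bibitem{BMRV} Biais, B., Mariotti, T., Rochet, J.-C., Villeneuve, S.: Large risks, limited liability, and dynamic moral hazard. Econometrica 78 (2010)
\bibitem{BDV} Bovo, A., De Angelis, T., Villeneuve, S.: A continuous-time dynamic contracting problem with limited liability and finite horizon. arXiv:2609.18287 (2026)
\bibitem{CZB} Chen, J., Zhu, Q., Ba\c{s}ar, T.: Dynamic contract design for systemic cyber risk management of interdependent enterprise networks. arXiv:1908.04431 (2019)
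\bibitem{CPT} Cvitani\'c, J., Possama\"i, D., Touzi, N.: Dynamic programming approach to principal--agent problems. Finance Stoch. 22 (2018)
\bibitem{DS} DeMarzo, P.M., Sannikov, Y.: Optimal security design and dynamic capital structure in a continuous-time agency model. J. Finance 61 (2006)
\bibitem{DZ} Dembo, A., Zeitouni, O.: Large Deviations Techniques and Applications, 2nd edn. Springer (1998)
\bibitem{FII} Frick, M., Iijima, R., Ishii, Y.: Monitoring with rich data. Working paper (2023)
\bibitem{FK} Furstenberg, H., Kesten, H.: Products of random matrices. Ann. Math. Statist. 31 (1960)
\bibitem{He} He, Z.: Optimal executive compensation when firm size follows geometric Brownian motion. Rev. Financ. Stud. 22 (2009)
\bibitem{HM} Holmstr\"om, B., Milgrom, P.: Aggregation and linearity in the provision of intertemporal incentives. Econometrica 55 (1987)
\bibitem{HS} H\"orner, J., Samuelson, L.: Incentives for experimenting agents. RAND J. Econ. 44 (2013)
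\bibitem{JSSA} Jeong, J., Su, P.-Y., Sastry, S.S., Aswani, A.: Moral hazard in LTI dynamics: a hypothesis testing approach. arXiv:2605.00158 (2026)
\bibitem{Kar} Karandikar, R.L.: On pathwise stochastic integration. Stochastic Process. Appl. 57 (1995)
\bibitem{Kin} Kingman, J.F.C.: A convexity property of positive matrices. Quart. J. Math. 12 (1961)
\bibitem{MBD} Matt, J.G., Bolognani, S., D\"orfler, F.: Optimal functional incentives for control: the linear-quadratic case with bilinear incentives. arXiv:2604.27770 (2026)
\bibitem{NE} Nair, G.N., Evans, R.J.: Stabilizability of stochastic linear systems with finite feedback data rates. SIAM J. Control Optim. 43 (2004)
\bibitem{RY} Revuz, D., Yor, M.: Continuous Martingales and Brownian Motion, 3rd edn. Springer (1999)
\bibitem{SM} Sahai, A., Mitter, S.: The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: scalar systems. IEEE Trans. Inform. Theory 52 (2006)
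\bibitem{San} Sannikov, Y.: A continuous-time version of the principal--agent problem. Rev. Econ. Stud. 75 (2008)
\bibitem{Zhu} Zhu, J.Y.: Optimal contracts with shirking. Rev. Econ. Stud. 80 (2013)
\end{thebibliography}

\end{document}
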